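# What Does One-Bit Quantization Cost in Matrix Completion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit matrix completion estimates a low-rank matrix from bits that record whether sampled entries exceed random thresholds. Existing polynomial-time guarantees on the mean absolute error decay like $m^{-1/2}$ in the number $m$ of bits. When the thresholds are recorded and the entries are noiseless, exhaustive search achieves nearly $1/m$. We close this gap. For every bounded $n_1\times n_2$ matrix of rank $r$, a polynomial-time multi-epoch method has mean absolute error $O(r(n_1+n_2)/m)$. The bound has no logarithmic factors, requires neither incoherence nor a bounded condition number, and allows any unknown product sampling distribution. It is minimax optimal, and for $m\le n_1n_2/2$ it cannot be improved even by observing the sampled entries exactly. We also determine the optimal rate at every noise level and tolerate adversarial bit flips. For noiseless incoherent matrices, we improve the mean squared error from $\widetilde O(1/m)$ to $\widetilde O(1/m^2)$.

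## 1 Introduction

One-bit matrix completion can be written as the rank-constrained problem
$$
\min_{\operatorname{rank}X\le r}F_S(X):=\frac1{|S|}\sum_{(i,j,\tau,y)\in S}2\max\{0,\,y(\tau-X_{ij})\},\tag{1}
$$
where $S$ is a sample of $m$ examples. An example consists of a random position $(i,j)$ in an unknown rank-$r$ matrix $M\in[-1,1]^{n_1\times n_2}$, a random threshold (or dither) $\tau$, and the bit $y=\operatorname{sign}(M_{ij}-\tau)$. Such data come from one-bit converters, and from customers who accept or decline an item at a posted price. We write $n=n_1+n_2$.

A natural approach to (1) alternates low-rank projections with steps along the negative subgradient
$$
-\nabla F_S(X)=\frac1{|S|}\sum_{(i,j,\tau,y)\in S}\big(y-\operatorname{sign}(X_{ij}-\tau)\big)e_ie_j^\top .\tag{2}
$$
If positions are drawn from a distribution $P$, we assess an estimate by its **mean absolute error**
$$
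\|X-M\|_P:=\sum_{i,j}P_{ij}|X_{ij}-M_{ij}|.\tag{3}
$$
For uniform thresholds and entries in $[-1,1]$, this is twice the probability of mispredicting a new bit.

Davenport et al. (2014) and Cai and Zhou (2013) proved mean squared error $O(\sqrt{rn/m})$ using nuclear-norm and max-norm constraints. For exact rank $r$, Klopp et al. (2015) obtained $\widetilde O(rn/m)$, as did Chen et al. (2023) for uniform dithers. These results bound (3) by $\widetilde O(\sqrt{rn/m})$ at best, and their estimators do not use the values of the thresholds. Eamaz et al. (2024) use the thresholds as constraints in a convex program, but to our knowledge no efficient method was known to beat the exponent $1/2$. On the other hand, counting sign patterns as in Srebro et al. (2004) shows that any bounded rank-$r$ matrix consistent with noiseless bits has error $O(rn\log m/m)$. That argument gives no efficient way to find one.

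Efficient methods with error $\widetilde O(1/m)$ are known for dense Gaussian or sub-Gaussian measurements. Matsumoto and Mazumdar (2022) proved this for the binary iterative hard thresholding method of Jacques et al. (2013), and Chen and Yuan (2024) extended it to dithered quantizers and low-rank signals. Their concentration arguments do not cover measurements of single entries. Kelner et al. (2023) complete most rows and columns without incoherence, but need real-valued entries. Recent spectral methods for thresholded inner products (Fernandez and Zhu, 2026; Mao and Muthukumar, 2026) assume random latent vectors. This leaves the following question.

> **Can every bounded low-rank matrix be completed from $m$ bits at the rate $1/m$ in polynomial time?**

We show that it can. If the entries carry noise of mean absolute size $\sigma$ before quantization, the minimax error is
$$
\Theta\Big(\min\Big\{1,\ \frac{rn}m+\sqrt{\frac{\sigma rn}m}\Big\}\Big),
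$$
and it is attained by a polynomial-time method whose only parameter is $r$.

The proof has two parts. First, only mispredicted examples contribute to (2), so the gradient noise shrinks with the error. This leads to the square-root recursion used by Matsumoto and Mazumdar (2022) and Chen and Yuan (2024). To reuse data across epochs, we make this residual-dependent noise bound uniform over the iterates, as Xu et al. (2021) do for least squares.

Second, the noise may be concentrated on a few rows, which makes its spectral norm large. We measure it in the cut norm instead, and give a constant-factor algorithm for low-rank approximation in that norm, at the cost of doubling the rank. The algorithm reweights by leverage scores, in the spirit of Lewis weights (Cohen and Peng, 2015). Its analysis uses Grothendieck's factorization, which Le et al. (2017) applied to sparse random graphs. The closest earlier denoiser that we know is the curated SVD of Jain and Orlitsky (2020), whose entrywise $\ell_1$ guarantee has logarithmic factors.

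## 2 Preliminaries and Notations

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1=\sum_{ij}|A_{ij}|$ for the spectral, Frobenius and entrywise $\ell_1$ norms. The symbol $\circ$ is the entrywise product, $A_i$ is row $i$ of $A$, and $A^+$ is the pseudoinverse. The map $\operatorname{clip}$ truncates each entry to $[-1,1]$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $m\ge6$, $1\le r\le\min(n_1,n_2)$, $\sigma\in[0,1]$, $\delta\in(0,1)$ and $\operatorname{sign}(0)=1$.

**Assumption 1.** The data are generated as follows.

1. The matrix $M\in[-1,1]^{n_1\times n_2}$ has rank at most $r$.
2. The tuples $(i_t,j_t,w_t,\tau_t)$, $t\le m$, are i.i.d. The position $(i,j)$ has law $P=pq^\top$ for unknown probability vectors $p,q$. The value $w\in[-1,1]$ satisfies $\mathrm E[w\mid i,j]=M_{ij}$ and $\mathrm E|w-M_{ij}|\le\sigma$. The threshold $\tau$ is uniform on $(-1,1)$ and independent of $(i,j,w)$.
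3. The learner sees $(i_t,j_t,\tau_t,y_t)$. The bit $y_t$ equals $y_t^*=\operatorname{sign}(w_t-\tau_t)$, except that an adversary flips at most $\eta m$ bits. The decision to flip bit $t$ may depend on $M$, $P$ and the first $t$ tuples.

The noiseless problem is the case $\sigma=\eta=0$. For $x,x'\in[-1,1]$, uniformity of $\tau$ gives
$$
\mathrm E\operatorname{sign}(x-\tau)=x,\qquad \Pr\big(\operatorname{sign}(x-\tau)\ne\operatorname{sign}(x'-\tau)\big)=|x-x'|/2.\tag{4}
$$

**Definition 1 (Cut norm).** We use the cut norm in its signed form,
$$
\|A\|_\square=\max\{u^\top Av:\ u\in\{\pm1\}^{n_1},\ v\in\{\pm1\}^{n_2}\}.
$$
Clearly $\|A\|_\square\le\|A\|_1$.

**Definition 2 (Incoherence).** For $\mu\ge1$, the matrix $M$ is $\mu$-incoherent if the orthogonal projections onto its column space and its row space have diagonal entries at most $\mu r/n_1$ and $\mu r/n_2$, respectively.

Incoherence is used only in the Appendix. We rely on three published results.

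**Fact 1 (Grothendieck factorization; see Pisier, 2012).** For every real matrix $A$ there are probability vectors $\alpha,\beta$ such that, for all real vectors $u,v$,
$$
|u^\top Av|\le2\|A\|_\square\Big(\sum_i\alpha_iu_i^2\Big)^{1/2}\Big(\sum_j\beta_jv_j^2\Big)^{1/2}.
$$

**Fact 2 (Bernstein's inequality; Tropp, 2012).** Let $W_t$ be independent $d_1\times d_2$ random matrices with $\|W_t\|\le B$. Suppose that $\|\sum_t\mathrm EW_tW_t^\top\|$ and $\|\sum_t\mathrm EW_t^\top W_t\|$ are at most $\nu$. With probability at least $1-(d_1+d_2)e^{-s}$,
$$
\Big\|\sum_t(W_t-\mathrm EW_t)\Big\|\le C(\sqrt{\nu s}+Bs).
$$

**Fact 3 (Agrawal, 2020).** Let $\hat p$ be the empirical distribution of $b$ independent draws from a distribution $p$ on $k$ points. Then $\mathrm E\exp\big(\tfrac b2\mathrm{KL}(\hat p\,\|\,p)\big)\le2^{k-1}$.

## 3 Main Results

We begin with lower bounds, which set the target. We then give the projection step and use it to build an estimator that meets this target.

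**Theorem 1 (Lower Bounds).** Let $P$ be uniform and $\eta=0$.

(i) For every estimator $\widehat M$, some instance satisfying Assumption 1 has
$$
\mathrm E\|\widehat M-M\|_P\ge c\min\Big\{1,\ \frac{rn}m+\sqrt{\frac{\sigma rn}m}\Big\}.
$$

(ii) Suppose that $m\le n_1n_2/2$ and the estimator sees the exact entries $M_{i_tj_t}$. Its worst-case expected mean absolute error and mean squared error are both at least $c\min\{1,rn/m\}$.

Our projection applies a truncated SVD to a rescaled matrix. Rows and columns that dominate the leading singular vectors receive more weight, and are therefore scaled down in the next round.

**Algorithm 1: $\operatorname{Proj}(Y,r)$.** If $2r>\min(n_1,n_2)$, return $Y$. Otherwise start from the all-ones vectors $a^0\in\mathbb R^{n_1}$ and $b^0\in\mathbb R^{n_2}$. For $t=0,\dots,n^2-1$:

1. Form $\widetilde Y=\operatorname{diag}(a^t)^{-1/2}\,Y\operatorname{diag}(b^t)^{-1/2}$.
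2. Compute its leading $2r$ singular triples $U\Sigma V^\top$. Let $s_t$ be the smallest diagonal entry of $\Sigma$.
3. Set $Z_t=\operatorname{diag}(a^t)^{1/2}\,U\Sigma V^\top\operatorname{diag}(b^t)^{1/2}$.
4. Set $a_i^{t+1}=a_i^t+\|U_i\|^2/(2r)$ and $b_j^{t+1}=b_j^t+\|V_j\|^2/(2r)$.

Return the $Z_t$ for which $(n/2+t)s_t$ is smallest.

The following deterministic guarantee is the main tool of the paper.

**Theorem 2.** For every $Y$, the matrix $Z=\operatorname{Proj}(Y,r)$ has rank at most $2r$. For every matrix $A$ of rank at most $r$,
$$
\|Z-Y\|_\square\le16\|Y-A\|_\square,\qquad \|Z-A\|_1\le60\sqrt r\,\|Y-A\|_\square.\tag{5}
$$

The estimator takes one projected gradient step per epoch.

**Algorithm 2.** Set $X_0=0$ and $K=\lfloor\log_2m\rfloor$. Take consecutive disjoint batches $S_1,\dots,S_K$ of sizes $m_k=2^{k-1}$. For $k=1,\dots,K$:

1. Let $\hat p,\hat q$ be the empirical row and column distributions of $S_k$, and put $\widehat P=\hat p\hat q^\top$.
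2. Set $Y=\widehat P\circ X_{k-1}-\nabla F_{S_k}(X_{k-1})$ and $Z=\operatorname{Proj}(Y,r)$.
3. Set $X_k=\operatorname{clip}\big(\operatorname{diag}(\hat p)^+Z\operatorname{diag}(\hat q)^+\big)$.

Return $\widehat M=X_K$.

Algorithm 2 computes at most $n^2\log_2m$ SVDs, so it runs in polynomial time. Its output is the clipping of a matrix of rank at most $2r$.

**Theorem 3 (Optimal Rate).** Suppose that Assumption 1 holds, and let $\varepsilon=r(n+\log(1/\delta))/m$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$
\|\widehat M-M\|_P\le C\big(\varepsilon+\sqrt{\sigma\varepsilon}+\sqrt r\,\eta\big).\tag{6}
$$

**Remark.** The algorithm does not depend on $\delta$, so (6) can be integrated to a bound in expectation. For $\eta=0$, this bound matches Theorem 1(i) up to a universal constant. For $\sigma=\eta=0$, it also matches Theorem 1(ii). Thus, when $m\le n_1n_2/2$, replacing each exact entry by one bit changes the minimax error by only a constant factor. Theorem 1(ii) also shows that mean squared error $o(rn/m)$ requires a further assumption. The Appendix shows that incoherence suffices, giving $\widetilde O(\mu(rn/m)^2)$.

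Every epoch may also use the whole sample. Our bound for this variant loses a factor $r\log m$, but it holds for all matrices simultaneously and against an adversary who sees all the data in advance.

**Theorem 4 (Reusing the Sample).** Let $\sigma=0$ and run Algorithm 2 with $S_k=S$ for every $k$. With probability at least $1-\delta$ over the positions and thresholds, the following holds for every $M$ as in Assumption 1 and every choice of at most $\eta m$ flipped bits:
$$
\|\widehat M-M\|_P\le C\Big(\frac{r\,(rn\log m+\log(1/\delta))}m+\sqrt r\,\eta\Big).
$$

## 4 Proofs

### 4.1 Proof of Theorem 1

We use Assouad's method. Fix disjoint sets of entries, called cells, that together cover a fraction $\phi$ of the matrix. On each cell, $M$ is constant and takes one of two values at distance $g$. These choices are independent and uniform, and all other entries are fixed and noiseless.

Suppose that changing one cell changes the law of the data by at most $1/2$ in total variation. Take an entry of that cell and two instances that differ only on that cell. The probabilities of an error of at least $g/2$ at this entry sum to at least $1/2$ over the two instances. Averaging over instances and entries gives
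$$
\max_M\ \mathrm E\,\frac1{n_1n_2}\sum_{i,j}|\widehat M_{ij}-M_{ij}|^\kappa\ge\frac\phi4\Big(\frac g2\Big)^\kappa,\qquad\kappa=1,2.\tag{7}
$$

Suppose that each cell has sampling probability at most $\pi$, and put $x=1/(m\pi)$. We use one of two constructions.

*Case $\sigma<x$.* Use no noise and the values $0$ and $g=\min\{1,x\}$. An example distinguishes these values only if it hits the cell and $\tau\in[0,g]$. The total variation distance is therefore at most $m\pi g/2\le1/2$.

*Case $\sigma\ge x$.* Put $\theta=\frac14\sqrt{x/\sigma}\le\frac14$. Use the values $\pm\theta\sigma$, and let $w\in\{-\sigma,\sigma\}$ have the required mean. On each cell, $\mathrm E[|w-M_{ij}|\mid i,j]=\sigma(1-\theta^2)\le\sigma$. An example is informative only if it hits the cell and $|\tau|\le\sigma$. The KL divergence between the two laws of the data is therefore at most
$$
m\pi\sigma\,\theta\log\frac{1+\theta}{1-\theta}\le4m\pi\sigma\theta^2=\frac14 .
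$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Here $g=\frac12\sqrt{\sigma x}$.

In both cases,
$$
g\ge c\min\{1,\ x+\sqrt{\sigma x}\}.\tag{8}
$$

By symmetry, assume $n_1\ge n_2$. Take $r$ disjoint groups of $\ell$ columns and set all other columns to zero. A cell is the intersection of a row with a group. All resulting matrices have rank at most $r$, and $\phi=r\ell/n_2$.

For (i), take $\ell=\lfloor n_2/r\rfloor$ and $\pi=1/(rn_1)$. Then $\phi\ge1/2$ and $x\ge rn/(2m)$, so (7) and (8) give the claim.

For (ii), take $\ell=\lfloor\min\{n_2/r,\ n_1n_2/(2m)\}\rfloor\ge1$ and the values $0$ and $1$. A given cell is observed with probability at most $m\ell/(n_1n_2)\le1/2$. Hence (7) applies with $g=1$ and $\phi\ge\frac12\min\{1,rn_1/(2m)\}$. ∎

### 4.2 Proof of Theorem 2

Put $N=Y-A$ and $\lambda=\|N\|_\square$. The rank bound is immediate. If the algorithm returns $Y$ at the outset, the first inequality in (5) is trivial, so consider the other case.

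**Step 1: the selection rule bounds the error.** Since $U$ and $V$ have $2r$ orthonormal columns, we have $\sum_ia_i^t=n_1+t$ and $\sum_jb_j^t=n_2+t$. Also $\|\widetilde Y-U\Sigma V^\top\|\le s_t$. For sign vectors $u,v$, it follows that
$$
u^\top(Y-Z_t)v\le s_t\sqrt{(n_1+t)(n_2+t)}\le(n/2+t)s_t.\tag{9}
$$

**Step 2: a large $s_t$ forces the weights to grow.** Let $\alpha,\beta$ be given by Fact 1 for $N$. They do not depend on $t$. By the AM–GM inequality, all real $u,v$ satisfy
$$
u^\top Nv\le\lambda\Big(\sum_i\alpha_iu_i^2+\sum_j\beta_jv_j^2\Big).\tag{10}
$$
Fix $t$, and rescale $A,N$ to $\widetilde A,\widetilde N$ in the same way as $Y$. The $2r\times2r$ matrix $U^\top\widetilde AV$ has rank at most $r$, so its kernel contains orthonormal vectors $z_1,\dots,z_r$. Then
$$
\begin{aligned}
rs_t\le\sum_{l=1}^rz_l^\top\Sigma z_l
&\overset{(a)}=\sum_{l=1}^r(Uz_l)^\top\widetilde N(Vz_l)\\
&\overset{(b)}\le\lambda\sum_{l=1}^r\Big(\sum_i\alpha_i\frac{(Uz_l)_i^2}{a_i^t}+\sum_j\beta_j\frac{(Vz_l)_j^2}{b_j^t}\Big)\\
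&\overset{(c)}\le2r\lambda\Big(\sum_i\alpha_i\frac{a_i^{t+1}-a_i^t}{a_i^t}+\sum_j\beta_j\frac{b_j^{t+1}-b_j^t}{b_j^t}\Big).
\end{aligned}\tag{11}
$$
Here (a) follows from $\Sigma=U^\top\widetilde YV$ and the choice of the $z_l$, and (b) is (10). Step (c) combines Bessel's inequality $\sum_l(Uz_l)_i^2\le\|U_i\|^2$, its analogue for $V$, and the update rule.

**Step 3: the total growth is logarithmic.** Each relative increment in (11) lies in $[0,1]$, and $x\le2\log(1+x)$ on that interval. With $T=n^2$, telescoping gives
$$
\sum_{t<T}\frac{a_i^{t+1}-a_i^t}{a_i^t}\le2\log a_i^T\le2\log(1+T),
$$
and likewise for $b_j$. Summing (11) over $t$ yields $\sum_{t<T}s_t\le8\lambda\log(1+n^2)$. On the other hand,
$$
\sum_{t<T}\frac1{n/2+t}\ge\log(1+2n)\ge\tfrac12\log(1+n^2).
$$
Hence $\min_t(n/2+t)s_t\le16\lambda$. Together with (9), this proves the first inequality in (5).

**Step 4: from the cut norm to the $\ell_1$ norm.** In either case of the algorithm, $D=Z-A$ has rank at most $3r$ and $\|D\|_\square\le17\lambda$. Let $\alpha',\beta'$ be given by Fact 1 for $D$. Rows and columns of zero weight vanish. We can therefore write $D_{ij}=\sqrt{\alpha_i'\beta_j'}\,B_{ij}$, where $\operatorname{rank}B\le3r$ and $\|B\|\le2\|D\|_\square$. By the Cauchy–Schwarz inequality,
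$$
\|D\|_1\le\|B\|_F\le\sqrt{3r}\,\|B\|\le34\sqrt{3r}\,\lambda\le60\sqrt r\,\lambda.\qquad∎
$$

### 4.3 Proof of Theorem 3

Let $\Delta_k=\|X_k-M\|_P$. Fix an epoch $k$ and condition on the earlier batches, including their flips. Then $X=X_{k-1}$ is fixed, and by Assumption 1 the tuples of batch $k$ are still i.i.d. Put $D=M-X$, so that $|D_{ij}|\le2$. Define the clean residuals and their average by
$$
\rho_t=y_t^*-\operatorname{sign}(X_{i_tj_t}-\tau_t),\qquad G=\frac1{m_k}\sum_{t\in S_k}\rho_te_{i_t}e_{j_t}^\top .
$$
The matrix $\widehat P\circ M=\operatorname{diag}(\hat p)M\operatorname{diag}(\hat q)$ has rank at most $r$, and
$$
Y-\widehat P\circ M=(G-P\circ D)+(P-\widehat P)\circ D+Q,\tag{12}
$$
where $Q$ accounts for the flipped bits and satisfies $\|Q\|_1\le2\eta m/m_k$. Fix $s\ge n$. We bound the first two terms of (12) in turn.

**The gradient noise.** By (4), $\mathrm EG=P\circ D$. Moreover $\rho_t\in\{0,\pm2\}$, and
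$$
\mathrm E\rho_t^2=2\,\mathrm E|w-X_{ij}|\le2(\Delta_{k-1}+\sigma).
$$
Apply Fact 2 with exponent $2s$ to the scalar $u^\top Gv$, and take a union bound over the $2^n$ pairs of sign vectors. With probability at least $1-2e^{-s}$,
$$
\|G-P\circ D\|_\square\le C\Big(\sqrt{\frac{(\Delta_{k-1}+\sigma)s}{m_k}}+\frac s{m_k}\Big).\tag{13}
$$

**The estimated marginals.** Square roots of vectors and matrices are taken entrywise here. Recall that $\|\sqrt{\hat p}-\sqrt p\|^2\le\mathrm{KL}(\hat p\,\|\,p)$. By Fact 3 and Markov's inequality, this exceeds $4s/m_k$ with probability at most $2^ne^{-2s}\le e^{-s}$. The same holds for $\hat q$. Thus, with probability at least $1-2e^{-s}$, the matrix $\Gamma=\sqrt{\widehat P}-\sqrt P$ satisfies
$$
\|\Gamma\|_F\le\|\sqrt{\hat p}-\sqrt p\|+\|\sqrt{\hat q}-\sqrt q\|\le4\sqrt{s/m_k}.\tag{14}
$$
We have $\widehat P_{ij}-P_{ij}=2\sqrt{P_{ij}}\,\Gamma_{ij}+\Gamma_{ij}^2$ and $\sum_{ij}P_{ij}D_{ij}^2\le2\Delta_{k-1}$. The Cauchy–Schwarz inequality then gives
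$$
\|(P-\widehat P)\circ D\|_1\le2\sqrt{2\Delta_{k-1}}\,\|\Gamma\|_F+2\|\Gamma\|_F^2.\tag{15}
$$

**One epoch.** The new error satisfies
$$
\begin{aligned}
\Delta_k&\overset{(a)}\le2\|X_k-M\|_{\widehat P}+4\|\Gamma\|_F^2\\
&\overset{(b)}\le2\|Z-\widehat P\circ M\|_1+4\|\Gamma\|_F^2\\
&\overset{(c)}\le C\Big(\sqrt{\frac{(\Delta_{k-1}+\sigma)rs}{m_k}}+\frac{rs}{m_k}+\frac{\sqrt r\,\eta m}{m_k}\Big).
\end{aligned}\tag{16}
$$
Step (a) follows from $P_{ij}\le2\widehat P_{ij}+2\Gamma_{ij}^2$. Step (b) holds because clipping cannot increase the error of an entry, and entries with $\widehat P_{ij}=0$ contribute nothing to $\|\cdot\|_{\widehat P}$. Step (c) is Theorem 2 with $A=\widehat P\circ M$, combined with (12)–(15).

**All epochs.** In epoch $k$, put $h=K-k$ and choose $s=n+\log(1/\delta)+h$. Since $n\ge2$, the total failure probability is at most $4\delta e^{-n}\sum_{h\ge0}e^{-h}\le\delta$. Also $m_k\ge m2^{-h-2}$ and $rs/m_k\le4^{h+1}\varepsilon$.

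Let $R=\varepsilon+\sqrt{\sigma\varepsilon}+\sqrt r\,\eta$. For a universal constant $C_0$, (16) becomes
$$
\Delta_k\le C_0\big(2^h\sqrt{\varepsilon\Delta_{k-1}}+4^hR\big).\tag{17}
$$
Choose $C_1\ge12$ with $C_0(2\sqrt{C_1}+1)\le C_1$. We claim that $\Delta_k\le C_14^{K-k}R$ for all $k$. For $k=0$, this follows from $\Delta_0\le1$, $4^K\ge m/2$ and $R\ge1/m$. If the claim holds for $k-1$, then (17) and $\varepsilon\le R$ give
$$
\Delta_k\le C_0\big(2\sqrt{C_1}+1\big)4^hR\le C_14^hR.
$$
Taking $k=K$ proves (6). ∎

### 4.4 Proof of Theorem 4

Independence between the iterate and the batch was used only in (13). We replace that inequality by a uniform one.

Every iterate has the form $X=\operatorname{clip}(W)$ with $\operatorname{rank}W\le2r$, and $\operatorname{sign}(X_{ij}-\tau)=\operatorname{sign}(W_{ij}-\tau)$ for $|\tau|<1$. Consider the sets
$$
H_{u,v,M,W}=\big\{(i,j,\tau):\ u_iv_j[\operatorname{sign}(M_{ij}-\tau)-\operatorname{sign}(W_{ij}-\tau)]=2\big\},
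$$
where $u,v$ are sign vectors. Write $M$ and $W$ as products of low-rank factors. On $2m$ given points, such a set is determined by $u,v$ and the signs of $4m$ quadratic polynomials in $3rn$ variables. Any $N$ quadratic polynomials in $\ell$ real variables have at most $(CN)^\ell$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Our sets therefore have at most $2^n(Cm)^{3rn}$ traces on $2m$ points.

We now use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with at most $\mathcal N$ traces on $2m$ points and any $s\ge\log(16\mathcal N/\delta)$, they imply that, with probability at least $1-\delta/2$, every set $H$ in the class satisfies
$$
\big|\widehat{\Pr}(H)-\Pr(H)\big|\le C\big(\sqrt{\Pr(H)s/m}+s/m\big),
$$
where $\widehat{\Pr}$ is the empirical measure. We may take $s=C(rn\log m+\log(1/\delta))$.

By (4), $\Pr(H_{\pm u,v,M,W})\le\|X-M\|_P/2$. Moreover,
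$$
u^\top(G-P\circ D)v=2(\widehat{\Pr}-\Pr)(H_{u,v,M,W})-2(\widehat{\Pr}-\Pr)(H_{-u,v,M,W}).
$$
Thus (13) holds with $m_k=m$ and $\sigma=0$, simultaneously for all $M$ and all possible iterates.

The event (14) depends only on the positions, and it has probability at least $1-\delta/2$ for this $s$. The rest of the derivation of (16) is deterministic. Hence (17) holds with $\varepsilon=rs/m$, and the same induction completes the proof. ∎

## 5 Conclusions

We have determined, up to universal constants, the minimax mean absolute error of one-bit matrix completion with recorded uniform thresholds, and we have attained it in polynomial time. Without noise the rate is $rn/m$. For $m\le n_1n_2/2$, this is also the rate available from exact entries. We do not know whether the factor $\sqrt r$ in the corruption term can be removed efficiently, or whether the rate $1/m$ is efficiently attainable under arbitrary non-product sampling.

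## Appendix A: Results for Incoherent Matrices

This appendix treats the mean squared error. We assume that $n_1=n_2=d$, $P$ is uniform, $\eta=0$, and $\mathrm E[|w-M_{ij}|\mid i,j]\le\sigma$ at every position. The matrix $M$ is $\mu$-incoherent for a known $\mu$. No condition is placed on its nonzero singular values.

**Theorem 5 (Lower Bound).** Let $d,r,\mu$ be powers of two with $\mu\ge2$, $\mu r\le d$ and $m\ge\mu rd$. For every estimator, some instance of this kind has
$$
\mathrm E\,\frac{\|\widehat M-M\|_F^2}{d^2}\ge c\Big(\mu\Big(\frac{rd}m\Big)^2+\frac{\sigma rd}m\Big).
$$

**Theorem 6 (Upper Bound).** Let $L=\log(dm/\delta)$. A polynomial-time estimator of rank at most $r$ satisfies, with probability at least $1-\delta$,
$$
\frac{\|\widehat M-M\|_F^2}{d^2}\le C\Big(\mu\Big(\frac{rdL}m\Big)^2+\frac{\sigma rdL}m\Big).
$$

### A.1 Proof of Theorem 5

Take $M=\Theta J$. The rows of $J\in\{0,1\}^{r\times d}$ are the indicators of $r$ disjoint groups of $d/(\mu r)$ columns. The upper half of $\Theta\in[-1,1]^{d\times r}$ consists of $r$ columns of a Hadamard matrix of order $d/2$. The lower half is free.

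Since $\Theta^\top\Theta\succeq(d/2)I$, the projection onto the column space of $M$ has diagonal entries at most $2r/d$. The row space of $M$ is that of $J$, and its projection has diagonal entries at most $\mu r/d$. Hence $M$ is $\mu$-incoherent.

Each free entry of $\Theta$ defines a cell in the sense of Section 4.1, with $\pi=1/(\mu rd)$ and $\phi=1/(2\mu)$. Apply (7) with $\kappa=2$, and (8) with $x=\mu rd/m\le1$. ∎

### A.2 Proof of Theorem 6

Define $\|A\|_{\rm row}=\max_i\|A_i\|/\sqrt d$ and $\|A\|_{\rm col}=\|A^\top\|_{\rm row}$. For a batch $B$, put $Y(X,B)=X-d^2\nabla F_B(X)$. Let
$$
\mathcal C=\{\Pi:\ 0\preceq\Pi\preceq I,\ \ \Pi_{jj}\le\mu r/d\ \text{ for all }j\}.
$$

**The estimator.** Divide the sample into three parts of size $m'=\lfloor m/3\rfloor$, and put $K=\lfloor\log_2m'\rfloor$. From the first and second parts, take disjoint batches $B_k$ and $B_k'$ of size $2^{k-1}$. Start from $X_0=0$. For $k=1,\dots,K$:

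1. Form $Y=Y(X_{k-1},B_k)$ and $Y'=Y(X_{k-1},B_k')$.
2. Choose $\Pi,\Pi'\in\mathcal C$ minimizing $\|Y(I-\Pi)\|$ and $\|(I-\Pi')Y\|$, respectively.
3. Let $X_k$ minimize $\max\{\|X-Y'\Pi\|_{\rm row},\ \|X-\Pi'Y'\|_{\rm col}\}$ over $X\in[-1,1]^{d\times d}$.

Return the rank-$r$ truncated SVD of $Y(X_K,B)$, where $B$ is the third part. Steps 2 and 3 are convex programs. We analyze their exact solutions; solving them to additive accuracy $1/m$ changes only the constants.

**Concentration.** Let $\Delta_k=\max\{\|X_k-M\|_{\rm row},\|X_k-M\|_{\rm col}\}$. Fix an epoch with batch size $b$, condition on the earlier epochs, and put
$$
\lambda=\sqrt{\frac{(\Delta_{k-1}+\sigma)dL}b}+\frac{dL}b .
$$
By (4), both $N=Y-M$ and $N'=Y'-M$ have the form $\sum_t(W_t-\mathrm EW_t)$, where $W_t=(d^2/b)\rho_te_{i_t}e_{j_t}^\top$. Given either the row or the column of example $t$, the second moment of $\rho_t$ is at most $2(\Delta_{k-1}+\sigma)$. Fact 2 applies with norm bound $2d^2/b$, variance $\nu=2d^3(\Delta_{k-1}+\sigma)/b$ and $s=CL$. It gives
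$$
\|N\|\le Cd\lambda.\tag{18}
$$

The matrix $\Pi$ is independent of $B_k'$, and $\|\Pi e_j\|^2\le\Pi_{jj}\le\mu r/d$. Apply Fact 2 to the row vectors $e_i^\top W_t\Pi$ for $t\in B_k'$. The norm bound is multiplied by $\sqrt{\mu r/d}$ and the variance by $\mu r/d$. Thus, for every $i$,
$$
\|e_i^\top N'\Pi\|\le Cd\lambda\sqrt{\mu r/d}.\tag{19}
$$
The same bound holds for the columns of $\Pi'N'$. By a union bound, these inequalities hold in all epochs, and (18) holds for the final batch, with probability at least $1-\delta$.

**One epoch.** Let $\Pi_{\rm r},\Pi_{\rm c}\in\mathcal C$ be the projections onto the row and column spaces of $M$. By the optimality of $\Pi$,
$$
\|M(I-\Pi)\|\le\|Y(I-\Pi_{\rm r})\|+\|N\|\le2\|N\|.
$$
Since $M=\Pi_{\rm c}M$ and $\|\Pi_{\rm c}e_i\|\le\sqrt{\mu r/d}$, every row of $M(I-\Pi)$ has norm at most $2\sqrt{\mu r/d}\,\|N\|$. Now $Y'\Pi-M=N'\Pi-M(I-\Pi)$, so (18) and (19) give
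$$
\|Y'\Pi-M\|_{\rm row}\le C\sqrt{\mu r}\,\lambda.
$$
By symmetry, $\|\Pi'Y'-M\|_{\rm col}\le C\sqrt{\mu r}\,\lambda$. The matrix $M$ is feasible in Step 3, so the triangle inequality yields $\Delta_k\le C\sqrt{\mu r}\,\lambda$.

**All epochs and the final step.** Put $\varepsilon=\mu rdL/m$ and $R=\varepsilon+\sqrt{\sigma\varepsilon}$. Since $b\ge cm2^{-(K-k)}$, the last inequality implies (17). We also have $\Delta_0\le1$, $4^K\ge m/12$ and $R\ge1/m$. The induction of Section 4.3 therefore gives $\Delta_K\le CR$, and hence $\Delta_K+\sigma\le C(\varepsilon+\sigma)$.

Let $N=Y(X_K,B)-M$ for the third part $B$. The rank-$r$ truncation satisfies $\|\widehat M-M\|\le2\|N\|$, and $\widehat M-M$ has rank at most $2r$. By (18) with $b=m'$,
$$
\frac{\|\widehat M-M\|_F^2}{d^2}\le\frac{8r\|N\|^2}{d^2}
\le C\Big((\varepsilon+\sigma)\frac{rdL}m+r\Big(\frac{dL}m\Big)^2\Big)
\le C\Big(\mu\Big(\frac{rdL}m\Big)^2+\frac{\sigma rdL}m\Big).\qquad∎
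$$
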